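# Exact error laws by betting on the mean of bounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\ldots\in[0,1]$ share an unknown conditional mean $\mu$. We ask which distributions the error of a sequential estimator can have *exactly*, under every such process, and how many observations each distribution costs. For a large class of smooth densities $g$, we use betting to construct an estimator with $\sqrt T(\widehat\mu-\mu)\sim g$ at every $T>0$. Under iid sampling its expected sample size has the optimal leading constant, in the local minimax sense. If $g$ has heavier tails than every Gaussian, that constant is $\sigma^2\mathcal J(g)$, where $\mathcal J(g)$ is the least average precision with which $g$ can be written as a mixture of normal laws. This functional equals one for every Student law. The conclusion of Stein's two-stage theorem therefore holds for bounded data, with exactness even under martingale dependence. Exactly Gaussian errors can cost strictly more: their price is set by the whole KL-inf profile, and it stays positive when the variance vanishes.

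## 1 Introduction

An estimator whose error has a known distribution gives exact tests and confidence intervals at all levels at once. For normal data of unknown variance $\sigma^2$, Stein (1945) obtained one by sampling in two stages. Its error is a Student variable divided by a prescribed $\sqrt T$, and it uses about $\sigma^2T$ observations on average.

For bounded data, finite-sample theory mostly supplies inequalities. Martinez-Taboada and Ramdas (2026) showed that these can be asymptotically sharp under martingale dependence. Their GE-betting interval imitates a bettor who observes Brownian motion with drift. That Gaussian experiment only guides the bets, and no statistic of the data is claimed to follow it. This paper asks whether the experiment can actually be produced from the data and, more generally, what it costs to prescribe the law of the error.

**Two desiderata.** Fix a density $g$ and a precision $T>0$. We seek a randomized estimator $\widehat\mu$, computed at a stopping time $N$, with two properties. The first is *martingale exactness*:

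$$
X_i\in[0,1],\quad \mathbb E(X_i\mid\mathcal F_{i-1})=\mu\ \text{ for all }i
\qquad\Longrightarrow\qquad \sqrt T(\widehat\mu-\mu)\sim g. \tag{1.1}
$$

The second is *iid efficiency*: for iid data from an unknown law $P$, the ratio $\mathbb E_PN/T$ should be as small as possible as $T\to\infty$.

**The cost of an error law.** Write $\mu,\sigma^2$ for the mean and variance of $P$, and set

$$
d(P,m)=\inf_{Q:\,\mathbb E_QX=m}\operatorname{KL}(P\|Q),
\qquad
v(P)=\sup_{m\in[0,1],\,m\ne\mu}\frac{(m-\mu)^2}{2d(P,m)},
$$

where $Q$ is a law on $[0,1]$. Let $\varphi_{a,t}$ be the density of $\mathcal N(a,1/t)$. Let $\mathcal M(g)$ be the set of probability measures $\Pi$ on $\mathbb R\times(0,\infty)$ with $g=\int\varphi_{a,t}\,\Pi(da,dt)$. We assume that the tail precision

$$
t_g=\lim_{|x|\to\infty}\frac{2\log\{1/g(x)\}}{x^2}\in[0,\infty) \tag{1.2}
$$

exists. Theorem 5.1 identifies the optimal constant, for smooth $g$, as

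$$
\mathcal C(g,P)=\inf_{\Pi\in\mathcal M(g)}\int\max\{\sigma^2t,\ t_g\,v(P)\}\,\Pi(da,dt), \tag{1.3}
$$

with $\inf\emptyset=\infty$. When $t_g=0$ this is $\sigma^2\mathcal J(g)$, where $\mathcal J(g)=\inf_{\Pi\in\mathcal M(g)}\int t\,d\Pi$. The following values, for $\sigma^2>0$, show that Fisher information does not determine the cost.

| Error law $g$ | Fisher information | $\mathcal C(g,P)$ |
|---|---|---|
| Student, $\nu$ degrees of freedom | $(\nu+1)/(\nu+3)$ | $\sigma^2$ |
| Logistic | $1/3$ | $7\zeta(3)\sigma^2/(2\pi^2)\approx0.426\,\sigma^2$ |
| Laplace | $1$ | $\infty$ |
| Standard normal | $1$ | $v(P)$ |

**Contributions.** First, we introduce a betting strategy whose wealth is a probability density for the eventual estimate. It gives exact error laws under martingale dependence while adapting to the variance. Second, we prove a matching lower bound, which applies even to estimators that are exact only under iid sampling. Allowing dependence therefore has no first-order cost. Third, we evaluate the constant for smooth normal scale mixtures with $t_g=0$ and for the normal law. The last case yields an exact Brownian motion with drift $\mu$ at the optimal rate.

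These are results about the number of observations. The construction uses external randomization and large unoptimized constants, and we make no claim about its performance at practical sample sizes.

**Outline.** Section 2 discusses earlier work and Section 3 collects the tools. Section 4 develops the betting construction. Section 5 states the main theorem and its consequences, and Section 6 concludes. Appendix A contains the remaining proofs.

## 2 Related work

**Testing by betting.** Waudby-Smith and Ramdas (2024) construct variance-adaptive betting intervals. Martinez-Taboada and Ramdas (2026) attain the Gaussian width by tracking a Gaussian continuation value, and add a mixture of constant bets for large deviations. We use both ideas. Ramdas and Martinez-Taboada (2026) spend a variance budget on observed squares and cover approximation errors from a reserve, as we also do. Under independence, Gaffke's interval is efficient (Ming et al., 2026), and the randomized interval of Orabona (2027) is efficient with exact coverage. These fixed-sample intervals have random widths, and they do not provide an estimator with a known error law.

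**Sequential estimation.** Stein's (1945) exact result requires normality. Chow and Robbins (1965) remove that assumption with asymptotic coverage, and Dagum et al. (2000) give conservative guarantees for bounded data. The closest precedent is Huber (2013), whose estimator has a known *relative* error law. It first rounds the observations to coins, so its cost depends on $P$ only through $\mu$. Our lower bound uses diffuse normal priors, as in Wolfowitz (1950), and its conclusion resembles the convolution theorem of Hájek (1970).

**Exact simulation.** A Bernoulli factory converts coins of unknown bias $p$ into coins of bias $f(p)$ (Keane and O'Brien, 1994; Nacu and Peres, 2005). Holtz et al. (2011) relate its speed to smoothness, Dughmi et al. (2017) sample exactly from exponential weights, and Mendo (2019) gives information lower bounds. Lemma 3.1 is a quantitative version of the Keane–O'Brien iteration and serves only as a tool. Mu et al. (2021) characterize exact large-sample comparison of two-hypothesis experiments through divergences.

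## 3 Background

We work in the model on the left of (1.1). Estimators may use auxiliary uniforms independent of the data, and $N$ must be finite almost surely. A bounded $N$ cannot achieve (1.1). Under Bernoulli$(\mu)$ sampling it would make $\mathbb Ee^{\mathrm i\xi\widehat\mu}$ a polynomial in $\mu$, whereas (1.1) makes this a nonzero multiple of $e^{\mathrm i\xi\mu}$ for small $\xi\neq0$.

### 3.1 Constant-fraction bets

For $0<m<1$, Honda and Takemura (2010) prove

$$
d(P,m)=\sup_{-1/(1-m)\le\lambda\le1/m}\mathbb E_P\log\{1+\lambda(X-m)\}. \tag{3.1}
$$

We also use the regret bound for the universal portfolio of Cover (1991). For $e_j,e_j'\ge0$,

$$
\int_0^1\prod_{j=1}^n\{\vartheta e_j+(1-\vartheta)e_j'\}\,d\vartheta
\ \ge\ \frac1{n+1}\max_{0\le\vartheta\le1}\prod_{j=1}^n\{\vartheta e_j+(1-\vartheta)e_j'\}. \tag{3.2}
$$

It holds because the integral is the average of the $n+1$ nonnegative Bernstein coefficients of the product.

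### 3.2 Sampling a smooth family from coins

Comparing each observation with a fresh uniform gives iid Bernoulli$(\mu)$ coins under the martingale model. Coins started after a stopping time are independent of the past.

For $L\ge1$, call a nonnegative $C^4$ function of $m\in[0,1]$ *$L$-regular* if $|f^{(k)}|\le L^kf$ for $k\le4$. Differentiation gives the following rules, each valid pointwise in $m$.

- Sums and integrals with nonnegative weights preserve $L$-regularity.
- A product of $L_1$- and $L_2$-regular functions is $(L_1+L_2)$-regular.
- The reciprocal of a positive $L$-regular function is $3L$-regular.
- *Difference rule:* if $f_1,f_2$ are $L$-regular and $f_2\le(1-\epsilon)f_1$, then $f_1-f_2$ is $(2L/\epsilon)$-regular.

**Lemma 3.1 (Sampling a regular family).** *Let $\rho_m(y)$, $m\in[0,1]$, be probability densities with respect to a common measure, $L$-regular in $m$ for every $y$. One can draw exactly from $\rho_\mu$ using on average at most $CL^2$ Bernoulli$(\mu)$ coins, where $C$ is absolute.*

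The proof is in Appendix A.1. Rounding discards the variance information, so we invoke this lemma only on rare events.

## 4 Density-valued wealth as a design principle

The first two subsections give motivation. The formal statement is in Subsection 4.3.

### 4.1 Betting on every value of the estimate

For each candidate mean $m$, consider the density from which the estimate must still be drawn if $m$ is true. We call this family of densities the *debt*. A fair bet may be placed on each of its values, provided the debt remains a probability density. Sampling can stop once the debt no longer depends on $m$.

Suppose the debt, on a standardized scale, is the $\mathcal N(z,V)$ density $p_{z,V}$. Let $\Delta$ be a small multiple of $X_i-m$. Betting the score at every point $u$ gives

$$
p_{z,V}(u)\Bigl\{1+\frac{u-z}{V}\Delta\Bigr\}
=p_{z+\Delta,\,V-\Delta^2}(u)\,\{1+O(|\Delta|^3)\}. \tag{4.1}
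$$

The bet moves the center and spends variance. If the multiples sum to one on the original scale, the center travels from $m$ to the sample mean and the candidate cancels. An initial variance $1/T$ pays for this once $n$ exceeds $\sigma^2T$.

### 4.2 Remote candidates and rare corrections

Identity (4.1) handles candidates near the truth. For a remote candidate, a Gaussian debt puts mass about $e^{-T(m-\mu)^2/2}$ where the estimate will land. Bets can multiply that mass by about $e^{nd(P,m)}$. Making up the deficit for every $m$ takes $n\approx Tv(P)$ observations. Heavier tails shrink the deficit, and the two kinds of bet can use the same observations. This explains the maximum in (1.3).

After betting, the debts of nearby candidates almost agree. We usually output a draw from their common part, and settle the remainder exactly with Lemma 3.1.

### 4.3 A two-component error law

Put $\gamma_T=e^{-\sqrt T}$.

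**Proposition 4.1 (Exact, nearly Gaussian errors).** *There is an absolute $T_0\ge1$ such that, for $T\ge T_0$ and $s\in[1/T,1]$, some estimator satisfies*

$$
\widehat\mu-\mu\sim(1-\gamma_T)\,\mathcal N(0,1/T)+\gamma_T\,\mathcal N(0,1/(sT))
$$

*under every process in (1.1). It has $\mathbb E_PN\le2T$ for every iid law $P$. If $P_T\to P$ weakly and $s=s_T\to s_\infty$, then*

$$
\limsup_{T\to\infty}\frac{\mathbb E_{P_T}N}{T}\le\max\{\sigma^2,\ s_\infty v(P)\}.
$$

The proof is in Appendix A.2. The choice $s=1$ gives exactly Gaussian errors. The choice $s=1/T$ gives a known error law within total variation $e^{-\sqrt T}$ of the Gaussian, at the central limit cost $\sigma^2T$.

## 5 Estimation with a prescribed error law

### 5.1 Exactness and optimal cost

Call $g$ *smooth* if it is positive and $C^4$, and $|g^{(k)}|/g$ grows at most polynomially for $k\le4$. For $\sigma^2>0$, $|h|\le\log T$ and large $T$, define

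$$
P_{h,T}(dx)=\Bigl\{1+\frac{h(x-\mu)}{\sigma^2\sqrt T}\Bigr\}P(dx).
$$

This law has mean $\mu+h/\sqrt T$.

**Theorem 5.1 (The cost of an exact error law).** *Let the density $g$ satisfy (1.2).*

*(a) Suppose $g$ is smooth and $\Pi\in\mathcal M(g)$ has $\int t\,d\Pi<\infty$. For every $T>0$ there is an estimator, depending only on $(g,\Pi,T)$, that satisfies (1.1). Whenever $P_T\to P$ weakly,*

$$
\limsup_{T\to\infty}\frac{\mathbb E_{P_T}N}{T}\le\int\max\{\sigma^2t,\ t_gv(P)\}\,d\Pi .
$$

*(b) Consider any estimators with $\sqrt T(\widehat\mu-\mathbb E_QX)\sim g$ under every iid law $Q$ on $[0,1]$. For every $P$ with $\sigma^2>0$,*

$$
\liminf_{T\to\infty}\ \sup_{|h|\le\log T}\frac{\mathbb E_{P_{h,T}}N}{T}\ \ge\ \mathcal C(g,P).
$$

*For such $P$, the infimum in (1.3) is attained whenever it is finite.*

Thus $\mathcal C(g,P)$ is the local asymptotic minimax cost for smooth $g$. If $t_g=0$, the minimizing $\Pi$ does not depend on $P$, so a single estimator is optimal at every nondegenerate law.

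*Proof sketch.* For (a), draw $(a,t)$ from a slight reweighting of $\Pi$ and apply Proposition 4.1 at precision $tT$. Give its second component a precision just above $t_gT$. The tails of $g$ dominate that component, so a rarely used rejection step can remove it.

For (b), put a diffuse prior on $h$. Whatever the stopping rule, the posterior is nearly normal with precision about $N/(\sigma^2T)$. The error law is an average of shifted posteriors, so the estimator itself exhibits $g$ as a normal mixture. A change of measure shows that $N\ge\{t_gv(P)-o(1)\}T$ with probability tending to one. Appendix A.3 gives the details.

### 5.2 Student errors and other scale mixtures

Let $\widehat g$ be the characteristic function of $g$.

**Proposition 5.2 (A Fourier formula).** *We have $\mathcal J(g)\ge\int_0^\infty\xi|\widehat g(\xi)|\,d\xi$. If $g=\int\varphi_{0,t}\,\Pi(dt)$, both sides equal $\int t\,d\Pi$.*

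*Proof.* Every $\Pi\in\mathcal M(g)$ gives $|\widehat g(\xi)|\le\int e^{-\xi^2/(2t)}d\Pi$, with equality when $a=0$ almost surely. Now use $\int_0^\infty\xi e^{-\xi^2/(2t)}d\xi=t$. ∎

The Student, logistic and Laplace laws are normal scale mixtures (Andrews and Mallows, 1974) with $t_g=0$, and the first two are smooth. The Student precision is $\chi^2_\nu/\nu$, which has mean one. The other two characteristic functions are $\pi\xi/\sinh(\pi\xi)$ and $1/(1+\xi^2)$. Integration gives the first three rows of the table in Section 1.

In particular, let $q$ be the $(1-\delta/2)$-quantile of the Student law. The interval $\widehat\mu\pm q/\sqrt T$ has prescribed width and coverage exactly $1-\delta$, for every $\delta$ and every process in (1.1). Under iid sampling it needs at most $(\sigma^2+o(1))T$ observations on average, which is Stein's cost for normal data. For Cauchy errors, the optimal cost is twice what Fisher information suggests. Exact Laplace errors are impossible at any cost that is $O(T)$ uniformly in $P$.

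### 5.3 Gaussian errors

For the standard normal law, $t_g=1$. The point mass at $(0,1)$ is optimal in (1.3), because $v(P)\ge\sigma^2$. In this case the lower bound also holds pointwise and at every $T$.

**Proposition 5.3 (The price of Gaussian tails).** *An estimator that is $\mathcal N(\mathbb E_QX,1/T)$ under every iid law $Q$ has $\mathbb E_PN\ge Tv(P)$ for every $P$. Moreover,*

$$
\max\{\sigma^2,1/20\}\le v(P)\le1/4 .
$$

*If the third central moment of $P$ is nonzero, then $v(P)>\sigma^2$. For a fair coin and for the uniform law on $[0,1]$, $v(P)=\sigma^2$.*

The proof is in Appendix A.4. For Bernoulli$(0.1)$ data, every Student law has cost $0.09$, whereas taking $m=0.65$ shows that the normal law has cost at least $0.228$. The cost can therefore jump at $\nu=\infty$.

We can now produce the design experiment of GE-betting. Run the Gaussian estimator on consecutive stretches of data with precisions $k=1,2,\ldots$. Exactness holds conditionally on the past, so the variables $k\widehat\mu_k\sim\mathcal N(k\mu,k)$ are independent. Use them as increments over time intervals of length $k$, and interpolate with independent Brownian bridges. The result is exactly a Brownian motion with drift $\mu$. Under iid sampling, reaching time $T$ takes $(v(P)+o(1))T$ observations on average, which is optimal by Proposition 5.3.

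## 6 Conclusion

Fair bets can control the entire distribution of an estimator of a bounded mean. The cost has two sources. One is the variance of the data, weighted by the precision of the normal components of the error law. The other is the evidence needed against remote means, which matters only when the error law has Gaussian tails.

Two questions remain open here: the second-order term in the expected sample size, and whether the Student estimator has a version that is practical at moderate $T$.

## Appendix A: Proofs

Throughout, $C$ is an absolute constant that may change between occurrences.

### A.1 Proof of Lemma 3.1

Regularity gives $\rho_{m'}\le e^{L|m'-m|}\rho_m$, so we may discard the points $y$ at which $\rho$ vanishes. Put

$$
\|f\|_k=\sup_{m,y}\frac{|\partial_m^kf_m(y)|}{\rho_m(y)},\qquad
(\mathsf B_nf)_m=\mathbb Ef_{\operatorname{Bin}(n,m)/n}.
$$

For $k\le4$, the derivative formula for Bernstein polynomials reads

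$$
\partial_m^k(\mathsf B_nf)_m=\frac{n!}{(n-k)!\,n^k}\,\mathbb Ef^{(k)}_{Z_k},
\qquad Z_k=\frac{\operatorname{Bin}(n-k,m)+U_1+\cdots+U_k}{n},
$$

with independent uniforms $U_j$. Here $\mathbb EZ_0=m$ and $|\mathbb EZ_k-m|\le2/n$. If $n\ge C_0L^2$ for a large absolute $C_0$, Hoeffding's inequality gives

$$
\mathbb Ee^{L|Z_k-m|}\le1.1,\qquad \mathbb E(Z_k-m)^2e^{L|Z_k-m|}\le C/n .
$$

Together with Taylor's theorem, these bounds yield

$$
\|\mathsf B_nf\|_k\le1.1\|f\|_k,\qquad
\|f-\mathsf B_nf\|_0\le\frac Cn\|f\|_2,\qquad
\|f-\mathsf B_nf\|_2\le\frac Cn\max_{2\le k\le4}\|f\|_k .
$$

Set $n_j=\lceil C_0L^2\,1.9^j\rceil$, $\rho^0=\rho$ and $\rho^{j+1}=2\rho^j-\mathsf B_{n_j}\rho^j$. The first inequality gives $\|\rho^j\|_k\le3.1^jL^4$. For large $C_0$, summing the third gives $\|\rho^j\|_2\le2L^2(3.1/1.9)^j$. Summing the second then gives

$$
\|\rho^j-\rho\|_0\le\frac C{C_0}\sum_{i\ge0}\Bigl(\frac{3.1}{1.9^2}\Bigr)^i\le\frac12 .
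$$

Each $\rho^j_m$ integrates to one, so it is a probability density. Iterating $\rho^j=\frac12\mathsf B_{n_j}\rho^j+\frac12\rho^{j+1}$ gives

$$
\rho=\sum_{j\ge0}2^{-j-1}\mathsf B_{n_j}\rho^j .
$$

To sample, choose $j$ with probability $2^{-j-1}$, flip $n_j$ coins with average $\widehat m$, and draw from $\rho^j_{\widehat m}$. The expected number of coins is $\sum_j2^{-j-1}n_j\le CL^2$. ∎

### A.2 Proof of Proposition 4.1

Let $T$ exceed a large absolute constant, and put $\ell=\log T$ and $\eta=T^{-1/4}$. A function is *tame* if it is $T^C$-regular. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. All bounds are uniform in $s$, the data and the stated ranges of the variables. A tame negligible function has negligible derivatives through order four. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-3,3]$ and zero outside $[-4,4]$.

The procedure makes two kinds of move. A *bet* replaces the debt by a random family of probability densities with the same conditional expectation at $m=\mu$. A *payment* uses coins to produce an output whose subprobability density is at most the debt, for every $m$. If no output results, the debt becomes the normalized difference. Both moves preserve the law of the eventual estimate.

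The proof has five steps.

- *Step 1* removes the extreme tails and chooses a horizon.
- *Step 2* places the bets.
- *Step 3* pays all but a fraction $3\eta$ of the debt on typical data.
- *Step 4* pays all but a negligible fraction, and then settles the rest.
- *Step 5* bounds the expected sample size.

**Step 1: truncation and the pilot.** The target density $G_m^0(y)$ is $CT(1+|y|)$-regular. Put $H(y)=2\max_mG_m^0(y)\mathbf 1\{|y|>T\}$. Both normal components have variance at most one, so $\int(1+y^4)H\le e^{-T}$.

Draw $y$ from the subprobability density $H$. If a point is drawn, output it with probability $G_\mu^0(y)/H(y)\le1/2$. Lemma 3.1 makes this decision at expected cost $CT^2y^2$, so the payment has negligible expected cost. The remaining debt is $G_m^0$ conditioned on $[-T,T]$, which is tame.

Next read $n_0=\lceil T/\ell\rceil$ observations, with empirical law $\widehat P$ and mean $c$. Use the coordinates

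$$
u=\sqrt T(y-c),\qquad h=\sqrt T(m-c),\qquad B=[-\ell^3,\ell^3].
$$

Write $G_m(u)$ for the debt density and $G_m(B)$ for its mass on $B$. Put $I(h)=\min\{h^2/2,\ \sqrt T+sh^2/2\}$. The formula for the target gives three facts.

- **(G1)** For $u\in B$ and $|h|\le4\ell^5$, the function $G_m(u)/\varphi_{h,1}(u)-1$ and its first four derivatives in $h$ are negligible.
- **(G2)** For $|h|\le4\ell^2$, the mass $G_m(B^c)$ is negligible.
- **(G3)** For $u\in B$ and every $m$, $|\log G_m(u)+I(h)|\le C\ell^3(\ell^3+|h|)$.

For $x\in[0,1]$, write $x'=(Tx+1)/(T+2)$, and define

$$
b_\vartheta(x,m)=\vartheta\frac{x'}{m'}+(1-\vartheta)\frac{1-x'}{1-m'},
\qquad
d_T(Q,m)=\max_{0\le\vartheta\le1}\mathbb E_Q\log b_\vartheta(X,m).
$$

These are the bets $1+\lambda(x-m)$ with $-1/(1-m+1/T)\le\lambda\le1/(m+1/T)$. They are tame and lie in $[1/(T+1),T+1]$.

Let $W$ be the Wasserstein-1 distance, and let $\mathcal Q=\{Q:W(Q,\widehat P)<3\ell^2/\sqrt T\}$. Take $n$ to be the least integer $n\ge n_0$ such that every $Q\in\mathcal Q$ satisfies

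$$
T\,\mathbb E_Q(X-c)^2\le(1-1/\ell)\,n,
\qquad
n\,d_T(Q,m)\ge I(h)\ \text{ whenever }|h|>\ell^5. \tag{A.1}
$$

The value $\lfloor T\rfloor$ always qualifies. Indeed, $\mathbb E_Q(X-c)^2\le1/4+o(1)$. Taking $\vartheta=\mathbb E_QX'$ and applying Jensen's and Pinsker's inequalities gives $d_T(Q,m)\ge2(\vartheta-m')^2\ge h^2/T$ for $|h|>\ell^5$. Hence $T/\ell\le n\le T$.

**Step 2: the bets.** Read $n$ more observations and relabel them $X_1,\ldots,X_n$. Define

$$
S_i=\frac{\sqrt T}n\sum_{j\le i}(X_j-c),\qquad
V_i=1-\frac T{n^2}\sum_{j\le i}(X_j-c)^2,
$$

$$
\Delta_j=\frac{\sqrt T}n(X_j-m),\qquad
z_i=h+\sum_{j\le i}\Delta_j=S_i+(1-i/n)h .
$$

Let $\tau$ be the first $i$ with $|S_i|>2\ell^2$ or $V_i<1/\ell$, capped at $n$. It does not depend on $m$. For $i\le\tau$ we have $|S_i|\le3\ell^2$ and $V_i\ge1/(2\ell)$.

*The account for nearby candidates.* For $u\in B$ and $i\le\tau$, put

$$
F_i(u,m)=\prod_{j\le i}\Bigl\{1+\chi(h/\ell^5)\frac{u-z_{j-1}}{V_{j-1}}\Delta_j\Bigr\}.
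$$

Each factor is $1+O(\ell^7/\sqrt T)$ with polynomially bounded derivatives, so $F_i$ is positive and tame. Let $p_i$ be the $\mathcal N(z_i,V_i)$ density. We claim that, for $u\in B$ and $|h|\le3\ell^5$,

$$
G_mF_i=p_i(1+e_i),\qquad \max_{0\le k\le4}|\partial_h^ke_i|\le T^{-2/5}. \tag{A.2}
$$

To see this, replace $\chi$ by one and allow complex $|h|\le4\ell^5$. Then

$$
V_{j-1}-V_j=(\Delta_j+h/n)^2=\Delta_j^2+O(\ell^CT^{-3/2}).
$$

With $x=u-z_{j-1}$ and $V=V_{j-1}$, Taylor expansion gives

$$
\log\frac{p_j}{p_{j-1}}
=-\frac12\log\frac{V_j}{V}-\frac{(x-\Delta_j)^2}{2V_j}+\frac{x^2}{2V}
=\frac{x\Delta_j}V-\frac{x^2\Delta_j^2}{2V^2}+O(\ell^CT^{-3/2}).
$$

The function $\log(1+x\Delta_j/V)$ has the same expansion. Summing at most $T$ terms shows that $p_0F_i/p_i-1$ is analytic in $h$ and is $O(\ell^CT^{-1/2})$. Cauchy's estimates and (G1) prove (A.2).

*The account for remote candidates.* Put

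$$
w=G_m(B),\qquad
M_i=\int_0^1\prod_{j\le i}b_\vartheta(X_j,m)\,d\vartheta,\qquad
\omega_i=\prod_{j=0}^{i-1}(1+wM_j)^{-1}.
$$

The predictable weights $\omega_i$ stop the mixture smoothly in $m$:

$$
K_i=1+\sum_{j=1}^i\omega_j(M_j-M_{j-1})=\sum_{j=0}^{i-1}\omega_{j+1}wM_j^2+\omega_iM_i .
$$

The first expression is a martingale at $m=\mu$. The second shows that $K_i$ is positive and tame. We also have

$$
wK_i\le T^3,\qquad wK_n\ge\frac{\min\{wM_n,1\}}{3(n+1)^2}. \tag{A.3}
$$

For the upper bound, $M_j\le(T+1)M_{j-1}$ gives $\omega_{j+1}(wM_j)^2\le\omega_jwM_j\le T+1$. For the lower bound, if $wM_j\le1/n$ for all $j<n$, then $\omega_n\ge1/e$. Otherwise the first violating index has $\omega_j\ge1/e$ and contributes at least $1/\{en(n+1)\}$ to $wK_n$.

*Combining the accounts.* Let $\kappa=[1+\exp\{T^2(h^2-4\ell^{10})\}]^{-1}$. Both $\kappa$ and $1-\kappa$ are tame. Moreover, $1-\kappa\le e^{-T^2}$ for $|h|\le\ell^5$, and $\kappa\le e^{-T^2}$ for $|h|\ge3\ell^5$. Define

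$$
A_i=\mathbf 1_BG_m\{(1-\eta)\kappa F_i+T^{-4}(1-\kappa)K_i\},\qquad \alpha_i=\int A_i\,du .
$$

Use (A.2) for $|h|\le3\ell^5$, and $F_i\le2^T$ elsewhere. With (A.3), this gives, for every $m$ and $i\le\tau$,

$$
\alpha_i\le(1-\eta)(1+T^{-2/5})+T^{-1}\le1-\eta/2 .
$$

Also $A_0\le(1-\eta)G_m$. The new debt is

$$
f_m=A_\tau+\frac{1-\alpha_\tau}{1-\alpha_0}(G_m-A_0).
$$

It is a probability density with $f_m\ge\eta^2G_m/2$, and it is tame by the rules of Subsection 3.2. At $m=\mu$, both $A_{i\wedge\tau}$ and $\alpha_{i\wedge\tau}$ are bounded martingales. Thus $f_\mu$ has conditional expectation $G_\mu$ given the history through the pilot, and this move is a valid bet.

**Step 3: the first payment.** Call the sample *good* if $\max_{i\le n}|S_i|\le2\ell^2$ and the empirical law of $X_1,\ldots,X_n$ lies in $\mathcal Q$. If it is not good, draw from $f_\mu$ by Lemma 3.1 and stop.

On a good sample, (A.1) gives $V_n\ge1/\ell$, so $\tau=n$. Since $z_n=S_n$, the density $p=p_n$ does not depend on $m$. It satisfies $p\le\sqrt\ell$ and has negligible mass outside $B$.

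A *$(k,R)$-check* uses $k$ fresh observations to make coins of bias $(1+2\mu)/4$. It forms the unbiased estimate $\widehat m=2(\text{coin average})-1/2$, and passes if $\sqrt T|\widehat m-c|\le R$. Let $\pi(m)$ be its passing probability when the mean is $m$. Both $\pi$ and $1-\pi$ are sums of products of $k$ two-regular factors, so they are $2k$-regular. Hoeffding's inequality bounds $\pi$ for $|h|\ge R$, and $1-\pi$ for $|h|\le R$, by

$$
2\exp\{-k(|h|-R)^2/(2T)\}. \tag{A.4}
$$

Run an $(n_0,\ell^3)$-check, with passing probability $\pi_1$. If it passes, attempt an output from the subprobability density $(1-2\eta)p\mathbf 1_B$. This payment is allowed because, for every $m$,

$$
(1-2\eta)\pi_1p\mathbf 1_B\le(1-\eta/2)f_m. \tag{A.5}
$$

We verify (A.5) on $B$ in three ranges.

- If $|h|\le\ell^5$, then (A.2) gives $f_m\ge(1-3\eta/2)p$.
- If $\ell^5<|h|\le2\ell^5$, then $\kappa\ge1/2$ and $f_m\ge p/3$, while $\pi_1$ is negligible.
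- If $|h|>2\ell^5$, then $1-\kappa\ge1/2$. By (3.2) and (A.1), $M_n\ge e^{I(h)}/(n+1)$. By (G3), both $wM_n$ and $G_m(u)/w$ are at least $e^{-C\ell^3|h|}$. Hence (A.3) gives $f_m\ge e^{-C\ell^3|h|}$. By (A.4), $\pi_1\le2e^{-h^2/(3\ell)}\le2e^{-2\ell^4|h|/3}$, which is much smaller.

The remainder $r_m=f_m-(1-2\eta)\pi_1p\mathbf 1_B$ is tame by the difference rule, and $r_m\ge\eta f_m/2\ge\eta^3G_m/4$. Its normalization $\bar r_m$ is the next debt. For $|h|\le\ell^2$, the probability of no output is at most $3\eta$.

**Step 4: the second payment and settlement.** For $|h|\le4\ell^2$, the functions $1-\kappa$, $(1-\kappa)K_n$, $1-\pi_1$ and $G_m(B^c)$ are tame and negligible. By (A.2), both $1-\alpha_0$ and $1-\alpha_n$ equal $\eta+O(T^{-2/5})$, and the same error bound holds for four derivatives in $h$. Substitution gives, on $B$,

$$
r_m=\eta\bigl[p\,\{1+o(1)\}+\varphi_{h,1}\{1+o(1)\}\bigr], \tag{A.6}
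$$

where the $o(1)$ terms and their first four derivatives in $h$ vanish uniformly.

Let $\widetilde m$ be the candidate with coordinate $h\chi(h/\ell^2)$. It lies between $c$ and $m$. Define

$$
q_m=\frac{r_{\widetilde m}\mathbf 1_B}{r_{\widetilde m}(B)} .
$$

By (A.6) and the chain rule, $q_m$ is $C\ell^3\sqrt T$-regular on all of $[0,1]$, and $q_m\le\sqrt\ell$. Put $\beta=2\sup_{|h|\le3\ell^2}\bar r_m(B^c)$, which is negligible by (G2).

Run a $(\lceil T\ell^3\rceil,2\ell^2)$-check, with passing probability $\pi_2$. If it passes, then with probability $1-\beta$ output a draw from $q_\mu$ by Lemma 3.1. This costs at most $CT\ell^6$ observations on average. The remainder is

$$
r'_m=\bar r_m-(1-\beta)\pi_2q_m .
$$

We show that it is positive and tame on the support of $G_m$. Outside $B$ it equals $\bar r_m$. On $B$ there are two cases.

- If $|h|\ge3\ell^2$, then (G3) gives $\bar r_m\ge e^{-C(\ell^6+h^2)}$, and (A.4) gives $\pi_2\le2e^{-\ell^3h^2/18}$. The subtracted term is at most $\bar r_m/2$, so the difference rule applies.
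- If $|h|<3\ell^2$, then $\bar r_m=\bar r_m(B)q_m$, so
$$
r'_m=q_m\{\beta+(1-\beta)(1-\pi_2)-\bar r_m(B^c)\}.
$$
Since $\bar r_m(B^c)\le\beta/2$, the difference rule applies with $\epsilon=1/2$, however small $\beta$ is.

If there is still no output, draw from the normalization of $r'_\mu$ by Lemma 3.1, at expected cost $T^C$. Every branch now terminates almost surely, so the estimator is exact. Independence has not been used.

**Step 5: the expected sample size.** Let the data be iid from a law $P_T$ with mean $\mu_T$. Consider the event that both empirical laws are within $W$-distance $\ell^2/\sqrt T$ of $P_T$, and that

$$
\max_{i\le n}\frac{\sqrt T}n\Bigl|\sum_{j\le i}(X_j-\mu_T)\Bigr|\le\ell^2 .
$$

The Dvoretzky–Kiefer–Wolfowitz inequality and Hoeffding's maximal inequality bound its failure probability by $6e^{-2\ell^3}$. Every branch has conditional expected cost at most $T^C$, so failure contributes a negligible amount.

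On this event the sample is good and the true mean has $|h|\le\ell^2$. Step 4 is then reached with probability at most $3\eta$. The final settlement is reached with probability at most $\beta+1-\pi_2(\mu_T)$, which is negligible. Therefore, uniformly over iid laws,

$$
\mathbb EN\le\mathbb En+2n_0+C\eta T\ell^6+o(1)=\mathbb En+o(T)\le2T .
$$

Now let $P_T\to P$ and $s\to s_\infty$, and fix $b>\max\{\sigma^2,s_\infty v(P)\}$. It remains to show that $\lceil bT\rceil$ satisfies (A.1) on the event above, for large $T$. On that event $c\to\mu$ and $\sup_{Q\in\mathcal Q}W(Q,P)\to0$. The first condition in (A.1) follows from $b>\sigma^2$.

For the second condition, first let $|m-c|\le2\epsilon$ and take $\lambda=(c-m)/b$. Since $|h|>\ell^5$, we have $|\mathbb E_QX-c|=o(|m-c|)$. The bound $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$ gives

$$
b\,d_T(Q,m)\ge(m-c)^2\Bigl\{1-\frac{\sigma^2+4\epsilon^2}{2b}-\frac{2\epsilon}{b^2}-o(1)\Bigr\}\ge\frac{(m-c)^2}2\ge\frac{I(h)}T
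$$

for a small fixed $\epsilon>0$.

Next let $|m_0-\mu|\ge\epsilon$. By (3.1) and $b>s_\infty v(P)$, there is a $\lambda$ such that $1+\lambda(x-m_0)>0$ on $[0,1]$ and

$$
b\,\mathbb E_P\log\{1+\lambda(X-m_0)\}>s_\infty(m_0-\mu)^2/2 .
$$

For $m_0\in\{0,1\}$, take $|\lambda|$ large. The inequality persists, with a positive margin, for $m$ near $m_0$ and $Q$ near $P$. For large $T$ this bet is among the $b_\vartheta$ throughout that neighborhood. Finitely many such neighborhoods cover $\{m:|m-\mu|\ge\epsilon\}$. Since $I(h)/T\le T^{-1/2}+s(m-c)^2/2$, condition (A.1) follows. Letting $b$ decrease to its lower limit completes the proof. ∎

### A.3 Proof of Theorem 5.1

Step 1 proves (a). Step 2 extracts a normal mixture from an arbitrary exact estimator, and Step 3 bounds its precisions from below.

**Step 1: assembling the components.** For an integer $j\ge1$, put $t_j=t_g+1/j$ and $\mathcal D_j=\{(a,t):|a|\le j,\ t_j\le t\le j\}$. By (1.2) and smoothness, $\varphi_{a,t_j}/g$ and its first four derivatives are bounded by some $C_j$, uniformly in $|a|\le j$. Let $j=j(T)\to\infty$ so slowly that

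$$
T/j\to\infty,\qquad \beta:=4C_je^{-\sqrt{T/j}}\to0 .
$$

Assume for now that $T/j\ge T_0$ and $\beta\le1/2$. Put $\gamma(a,t)=\gamma_{tT}$ on $\mathcal D_j$, and $\gamma(a,t)=0$ elsewhere.

Draw $(a,t)$ with probability proportional to $\Pi(da,dt)/(1-\gamma)$. On $\mathcal D_j$, apply Proposition 4.1 with precision $tT$ and $s=t_j/t$. Elsewhere, apply it with precision $\max\{tT,T_0\}$ and $s=1$, adding independent normal noise if needed to make the variance $1/(tT)$. In either case add $a/\sqrt T$, and call the result $Y$. The density of $\sqrt T(Y-\mu)$ is proportional to $g+\psi$, where

$$
\psi=\int_{\mathcal D_j}\frac\gamma{1-\gamma}\,\varphi_{a,t_j}\,d\Pi .
$$

The function $\psi/g$ and its first four derivatives are bounded by $\beta/2$.

Accept $Y$ immediately with probability $1-2\beta$. Otherwise accept it with probability

$$
\frac12-\frac{1-\beta}{2\beta}\cdot\frac{\psi}{g+\psi}\bigl(\sqrt T(Y-\mu)\bigr)\ \in\ [1/4,1/2].
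$$

As functions of $\mu$, this probability and its complement are $C\sqrt T$-regular. Lemma 3.1 therefore makes the decision at expected cost $CT$. The overall acceptance probability is $(1-\beta)g/(g+\psi)$. Repeating on fresh data until acceptance gives (1.1). For the remaining small values of $T$, take $\mathcal D_j=\emptyset$ and always accept.

Under iid sampling the trials are iid, their success probability tends to one, and each acceptance decision costs $O(\beta T)=o(T)$ on average. The law of $(a,t)$ is at most $(1+o(1))\Pi$. A component costs at most $2\max\{tT,T_0\}$, so the reverse Fatou lemma applies.

A fixed component with $t>t_g$ eventually lies in $\mathcal D_j$, and its cost divided by $T$ has upper limit at most $\max\{\sigma^2t,t_gv(P)\}$. For $t\le t_g$, the upper limit is at most $t\max\{\sigma^2,v(P)\}$, which obeys the same bound. This proves (a).

**Step 2: the posterior is a normal component.** Put $\ell=\log T$. Draw $h$ from $\mathcal N(0,\ell)$ conditioned on $[-\ell,\ell]$, and then draw iid data from $P_{h,T}$. Probabilities and expectations now refer to this joint law. It suffices to show that $\lim\mathbb EN/T\ge\mathcal C(g,P)$ along every subsequence on which the limit exists and is finite.

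Define

$$
\xi_i=\frac{X_i-\mu}{\sigma^2},\qquad
S=\frac1{\sqrt T}\sum_{i\le N}\xi_i,\qquad
\widehat t=\frac1\ell+\frac1T\sum_{i\le N}\xi_i^2 .
$$

Wald's identity, conditional on $h$, gives $\sigma^2\mathbb E\widehat t=\mathbb EN/T+o(1)$.

The likelihood of the stopped data and the auxiliary randomness is proportional to $\prod_{i\le N}(1+h\xi_i/\sqrt T)$. By Markov's inequality, $N\le T^{5/4}$ with probability tending to one. On that event, the quadratic expansion of the log-likelihood has error $O(\ell^3T^{-1/4})$, uniformly for $|h|\le\ell$. The posterior density is therefore $1+o(1)$ times that of $\mathcal N(S/\widehat t,1/\widehat t)$ conditioned on $[-\ell,\ell]$.

This conditioning is asymptotically harmless. If $|S/\widehat t|>3\ell/4$, monotonicity of the normal density shows that the conditioned law gives mass at least $1/5$ to $\{|h|>\ell/2\}$. That set has vanishing prior probability, so $|S/\widehat t|\le3\ell/4$ with probability tending to one. In that case $\widehat t\ge1/\ell$ implies that the unconditioned law has vanishing mass outside $[-\ell,\ell]$.

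By exactness, $D=\sqrt T(\widehat\mu-\mu)-h$ has density $g$. Put $\widehat a=\sqrt T(\widehat\mu-\mu)-S/\widehat t$, and let $\Pi_T$ be the law of $(\widehat a,\widehat t)$. Averaging the posterior law of $D$ gives

$$
\Bigl\|g-\int\varphi_{a,t}\,d\Pi_T\Bigr\|_{L^1}\longrightarrow0. \tag{A.7}
$$

The laws $\Pi_T$ are tight on $\mathbb R\times(0,\infty)$. Indeed, $\mathbb E\widehat t$ is bounded, and (A.7) gives, for all $R,\epsilon>0$,

$$
\mathbb P(|\widehat a|>R)\le2\,\mathbb P(|D|>R)+o(1),\qquad
\mathbb P(\widehat t\le\epsilon)\le\mathbb P(|D|>R)+R\sqrt\epsilon+o(1).
$$

A subsequential limit $\Pi$ belongs to $\mathcal M(g)$. By Fatou's lemma,

$$
\int\sigma^2t\,d\Pi\le\lim\mathbb EN/T. \tag{A.8}
$$

**Step 3: Gaussian tails prevent early stopping.** We show that $\sigma^2t\ge t_gv(P)$ holds $\Pi$-almost surely. Suppose $0<b<t_gv(P)$. Choose a law $Q$ with mean $m$, and a small $\epsilon>0$, such that

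$$
b\{\operatorname{KL}(P\|Q)+\epsilon\}<(t_g-\epsilon)(|m-\mu|-\epsilon)^2/2=:\Gamma .
$$

Let $n=\lfloor bT\rfloor$ and $E=\{N\le n,\ |\widehat\mu-\mu|\le\epsilon\}$. Exactness under $Q$ and (1.2) give $\mathbb P_Q(E)\le e^{-T\Gamma}$ for large $T$.

The function $\log(dP/dQ)$ is $P$-integrable, and $dP_{h,T}/dP\to1$ uniformly. The weak law of large numbers thus applies uniformly in $h$. It shows that the log-likelihood ratio of $P_{h,T}$ to $Q$ on $n$ observations is at most $n\{\operatorname{KL}(P\|Q)+\epsilon\}$, with probability tending to one. Changing measure,

$$
\mathbb P(E)\le o(1)+e^{n\{\operatorname{KL}(P\|Q)+\epsilon\}-T\Gamma}\longrightarrow0 .
$$

Since $\widehat\mu\to\mu$ in probability, we get $\mathbb P(N\le n)\to0$. Also $T^{-1}\sum_{i\le n}\xi_i^2\to b/\sigma^2$ in probability. Hence $\sigma^2t\ge b$ holds $\Pi$-almost surely. Letting $b\uparrow t_gv(P)$ and using (A.8) gives

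$$
\lim\frac{\mathbb EN}T\ge\int\max\{\sigma^2t,t_gv(P)\}\,d\Pi\ge\mathcal C(g,P).
$$

Finally, if (1.3) is finite, a minimizing sequence has bounded mean precision and is tight by the argument of Step 2. Any limit lies in $\mathcal M(g)$ and attains the infimum by Fatou's lemma. ∎

### A.4 Proof of Proposition 5.3

Suppose $\mathbb E_PN$ and $\operatorname{KL}(P\|Q)$ are finite, where $Q$ has mean $m$. By Wald's identity, the relative entropy between the two stopped experiments is $\mathbb E_PN\cdot\operatorname{KL}(P\|Q)$. Data processing bounds it below by $T(m-\mu)^2/2$. Optimizing over $Q$ proves $\mathbb E_PN\ge Tv(P)$.

Pinsker's inequality gives $d(P,m)\ge2(m-\mu)^2$, so $v(P)\le1/4$. For the absolute lower bound, reflect if necessary so that $\mu\ge1/2$, and take $Q=0.3P+0.7\delta_0$. Then $\operatorname{KL}(P\|Q)\le\log(10/3)$, and

$$
v(P)\ge\frac{0.35^2}{2\log(10/3)}>\frac1{20}.
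$$

Suppose $\sigma^2>0$, and let $\mu_3$ be the third central moment. For small $\lambda$, the law $Q=\{1+\lambda(x-\mu)\}P$ has mean $\mu+\lambda\sigma^2$, and

$$
\operatorname{KL}(P\|Q)=\lambda^2\sigma^2/2-\lambda^3\mu_3/3+O(\lambda^4).
$$

Letting $\lambda\to0$ gives $v(P)\ge\sigma^2$, which also settles the fair coin. If $\mu_3\ne0$, a small $\lambda$ of the same sign gives strict inequality.

For the uniform law and $0<m<1/2$, choose $\lambda>0$ with $m=1/\lambda-1/(e^\lambda-1)$. Then $\lambda<1/m$ and $\mathbb E\{1+\lambda(X-m)\}^{-1}=1$. Hence $\lambda$ is the maximizer in (3.1), and $\partial_md(P,m)=-\lambda$. Moreover,

$$
\frac12-m=\frac12\Bigl\{\coth\frac\lambda2-\frac2\lambda\Bigr\}\le\frac\lambda{12}.
$$

Integration and reflection give $d(P,m)\ge6(m-1/2)^2$ for every $m$. Thus $v(P)\le1/12=\sigma^2$. ∎
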